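# Nearly Optimal Burn-in for Local Acceleration over Lattice Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally accelerated conditional gradient methods reach the dimension-free rate $\sqrt\kappa\log(1/\epsilon)$ after a burn-in phase. Published bounds on this phase involve the pyramidal width, a critical radius or a complementarity gap, and the last two can be arbitrarily small. For polytopes with vertices in $\{0,\dots,B\}^n$, we determine the shortest possible burn-in, measured in oracle calls, up to logarithmic factors.

For a smooth strongly convex objective on $\mathbb R^n$ with condition number $\kappa$, we give a deterministic method that makes $K=O(n^2\log(nB\kappa))$ linear optimization calls in its entire infinite run. It reaches every accuracy $\epsilon$ within $K+O(\sqrt\kappa\log(1/\epsilon))$ first-order calls. It may evaluate the objective outside the polytope, and we do not bound its arithmetic cost.

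Conversely, projecting one fixed point to high accuracy takes $\Omega(n^2\log 2B)$ linear optimization calls for deterministic methods. On 0/1 polytopes, randomized methods need $\Omega(n^2/\log n)$ calls, and $\Omega(n/\log n)$ rounds if polynomially many calls run in parallel.

## 1 Introduction

Conditional gradient methods access the feasible set only through a linear optimization (LO) oracle. Many of their applications concern convex hulls of combinatorial objects, such as paths, matchings, or solutions of an integer program. These polytopes have small integer vertices, and each LO call solves a combinatorial problem.

Diakonikolas, Carderera and Pokutta [5] showed that such methods can be accelerated *locally*. They minimize an $L$-smooth, $\mu$-strongly convex function over a polytope in $K+O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$. The main term of their burn-in $K$ is
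$$
8\kappa\Big(\frac D\delta\Big)^2\log\frac{2(f(x_0)-f^*)}{\mu r_0^2},
$$
where $D$ is the diameter, $\delta$ the pyramidal width, and $r_0$ a critical radius around the minimizer.

On 0/1 polytopes, $\delta$ can be $n^{-\Omega(n)}$, as the flat simplices of Alon and Vũ [1] show. The radius $r_0$ tends to zero as the minimizer approaches a lower-dimensional face. The bound is therefore not uniform over objectives, even for a fixed polytope and $\kappa=1$. This leads to the question:

> *How many linear optimizations does local acceleration really cost?*

For 0/1 polytopes, we show that the answer is $n^2$ up to logarithmic factors.

### 1.1 Limits to Local Acceleration

The classical lower bound of Jaggi [13] and Lan [15] rests on sparsity: the optimum is a combination of many vertices, and each call reveals only one. It gives $K=\Omega(n)$. By Carathéodory's theorem, counting the vertices needed to represent the optimum cannot give more.

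A 0/1 polytope poses a further difficulty for lower bounds. The oracle can be aimed at any face of the cube, so no vertex can be hidden behind others.

We prove a quadratic bound nonetheless. In our instances the algorithm must perform a binary search of depth $\Omega(n)$, and every comparison in this search needs $\Omega(n)$ new vertices.

### 1.2 Contributions and Related Work

**A burn-in free of geometric constants.** For every polytope with vertices in $\{0,\dots,B\}^n$, our method calls the LO oracle $O(n^2\log(nB\kappa))$ times in total. Up to an additive term of the same order, it has the first-order complexity of accelerated projected gradient descent (Theorem 3.6). No complementarity condition is assumed. In particular, any real point can be projected exactly onto any 0/1 polytope with $O(n^2\log n)$ LO calls.

These are oracle complexity results. Between calls, the method computes centroids and enumerates grid points. Unlike the main algorithm of [5], it also queries $f$ at infeasible points.

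**Lower bounds.** Already for $\kappa=1$ and $\epsilon\le n^{-4}$, deterministic methods need $\Omega(n\min\{n\log 2B,\log(1/\epsilon)\})$ LO calls (Theorem 4.2). For $B\ge n$ and $\kappa\le\mathrm{poly}(B)$, the optimal deterministic burn-in is thus $\Theta(n^2\log B)$. On 0/1 polytopes, randomized methods need $\Omega(n^2/\log n)$ calls at accuracy $2^{-n}$, and polynomially parallel methods need $\Omega(n/\log n)$ rounds (Theorem 4.3).

**Earlier work.** The later local results [3, 8, 9] have burn-in phases that depend on complementarity parameters. Conditional gradient sliding [16] has optimal first-order complexity and uses $O(1/\epsilon)$ LO calls. Cutting-plane methods need a number of LO calls that is logarithmic in $1/\epsilon$, with a dimension-dependent factor; see Lee, Sidford and Wong [17] and Halbey, Welzel and Pokutta [12].

Accuracy-independent bounds are classical for linear programs in the oracle model [6, 10]. Dadush, Végh and Zambelli [4] use $O(n^2\log(n/\delta'))$ calls, where the condition measure $\delta'$ can be exponentially small for 0/1 data. The closest result is that of Jiang [14], which applies when the minimizers are rational with small denominators. It covers linear programs over the polar of a lattice polytope, and hence membership testing with nearly quadratically many calls. In our problem, both the primal and the dual solution are arbitrary real vectors.

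**Borrowed ideas.** Rounding a cost vector before calling the oracle goes back to Frank and Tardos [6]. Lemma 3.1 is related to Goemans' lemma on geometrically decreasing subset sums (see [20]), and we skip scales in the spirit of Vavasis and Ye [22]. Joint primal–dual localization appears in [19, 12].

Our lower bounds resemble selection in sorted arrays [7], and the randomized one uses round elimination [18, 21]. The main new tool for the upper bound is a potential that measures the remaining uncertainty at a fixed resolution and is carried across all scales.

## 2 Preliminaries

We consider $\min_{x\in\mathcal X}f(x)$, where $n\ge2$ and $\mathcal X$ is a polytope with vertices in $\{0,\dots,B\}^n$. The function $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. The algorithm knows $n,B,L,\mu$ and has two oracles.

- A first-order (FO) call returns $f(y)$ and $\nabla f(y)$ for any $y\in\mathbb R^n$.
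- An LO call returns a vertex of $\mathcal X$ minimizing a given linear function, with ties broken arbitrarily.

All other computation is exact and free.

We scale $f$ so that $L=1$ and $\mu=1/\kappa$. Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $c^*=\nabla f(x^*)$. We write $\mathbb B$ for the Euclidean unit ball, $\operatorname{co}$ for the convex hull, and $z_\Lambda$ for the orthogonal projection of $z$ onto a linear subspace $\Lambda$. For the upper bound, fix
$$
\beta=(n+1)B,\qquad \Gamma=2000\beta\kappa^2,\qquad \alpha=\Gamma^{-4},\qquad w=\Gamma^{-15n-5}.
$$

### 2.1 Cutting Planes and Covering Numbers

We use three standard facts.

**(F1)** (Grünbaum [11].) If a convex subset of a convex body $C$ does not contain the centroid of $C$ in its interior, its volume is at most $(1-1/e)\operatorname{vol}C$.

**(F2)** (See [2].) The center of gravity method minimizes a convex function over a known compact convex set in $\mathbb R^n$, to within $\delta$ times its range on that set, with $O(n\log(1/\delta))$ FO calls.

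**(F3)** Let $p$ minimize $f$ over a known affine subspace. Given a point of the subspace within distance $\delta$ of $p$, we can find one within $\delta/\Gamma$ with $O(\min\{\sqrt\kappa,n\}\log\Gamma)$ FO calls. For this, use Nesterov's method or apply (F2) to a ball.

For a nonempty bounded set $C\subseteq\mathbb R^d$, let $C^+=C+w\mathbb B$. Let $E(C)$ be the logarithm of the least number of balls of radius $w$ that cover $C$. The usual packing arguments give, for $\lambda\ge1$ and any vector $b$,
$$
\Big|E(C)-\log\frac{\operatorname{vol}C^+}{\operatorname{vol}(w\mathbb B)}\Big|\le d\log2,\qquad E(\lambda C+b)\le E(C)+d\log(3\lambda). \tag{2.1}
$$

### 2.2 A Potential at Fixed Resolution

A *state* is a triple $(S,x,r)$, where $S$ is a set of vertices of $\mathcal X$, $x\in\operatorname{co}S$, and $f(x)-f^*\le\mu r^2/2$. Every state satisfies
$$
\|x-x^*\|\le r,\qquad\|\nabla f(x)-c^*\|\le r,\qquad 0\le\langle c^*,x-x^*\rangle\le r^2/2. \tag{2.2}
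$$

The analysis follows the perturbations of $c^*$ that the known vertices have not yet ruled out:
$$
U^*(S,r)=\{u\in\mathbb B:\ \langle c^*/r+u,\,v-x^*\rangle\ge-r\ \ \forall v\in S\},\qquad \Phi(S,r)=E(U^*(S,r)).
$$
This set contains $0$, so $0\le\Phi\le n\log(3/w)=O(n^2\log\Gamma)$. Enlarging $S$ does not increase $\Phi$.

Since $\langle c^*,v-x^*\rangle\ge0$ on $\mathcal X$, for $\lambda\ge1$ we have
$$
\|u\|\le\lambda\ \text{ and }\ \langle c^*/r+u,v-x^*\rangle\ge-\lambda r\ \ \forall v\in S\quad\Longrightarrow\quad u\in\lambda U^*(S,r). \tag{2.3}
$$
Also $U^*(S,r/\lambda)\subseteq\lambda U^*(S,r)$, and hence
$$
\Phi(S,r/\lambda)\le\Phi(S,r)+n\log(3\lambda). \tag{2.4}
$$

## 3 The Framework

The algorithm alternates between two procedures. Each pays for its LO calls with a decrease of $\Phi$, up to an overhead of $O(n\log\Gamma)$ calls, and each is invoked only $O(n)$ times. Proofs of the lemmas are in Appendix A.

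### 3.1 Rounding the Oracle

Integrality enters through the following lemma. At almost every scale, the short integer vectors that are nearly orthogonal to $z$ span a subspace that is much closer still to being orthogonal to $z$.

**Lemma 3.1.** *Let $A\subseteq\mathbb Z^d\cap\beta\mathbb B$ and $z\in\mathbb R^d$, and put $\Lambda(\eta)=\operatorname{span}\{a\in A:|\langle a,z\rangle|\le\eta\}$. Let $R\ge3\beta$ and $\eta_0>0$. Then at most $3d$ of the numbers $\eta=\eta_0R^{j}$, $j\in\mathbb Z$, satisfy $\|z_{\Lambda(\eta)}\|>\eta/R$.*

As a consequence, one LO call can serve all cost vectors in a ball of radius $w$. This is why a fixed resolution suffices in the potential.

**Lemma 3.2 (Rounded oracle).** *Given $c\in\mathbb R^n$, one LO call produces a pair $(\hat c,v)=\mathrm{Round}(c)$, where $\|\hat c-c\|\le\alpha$ and the vertex $v$ minimizes $\langle\hat c,\cdot\rangle$ over $\mathcal X$, with the following property. For every $c'$ with $\|c'-c\|\le w$, every set of vertices $S\ni v$, and every $y\in\operatorname{co}S$,*
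$$
\langle\hat c,y-v\rangle\le(1+\alpha)\max_{t\in S}\langle c',y-t\rangle .
$$

### 3.2 Warm-up: Descending One Scale

Given a state $(S,x,r)$, let $c=\nabla f(x)/r$ and define
$$
g(\xi)=\frac{f(x+r\xi)-f(x)}{r^2}-\langle c,\xi\rangle,\qquad
W(S)=\Big\{(u,\tau):\ \|u\|\le3,\ \max_{v\in S}\frac{\langle c+u,x-v\rangle}{r}\le\tau\le3\Big\}.
$$
In the procedure below, $V$ always denotes $\mathbb B\times W(S)^+$ for the current $S$, intersected with the cuts recorded so far.

**Procedure** $\mathrm{Refine}(S,x,r)$

1. While $\operatorname{vol}V\ge\alpha^{2n+1}\operatorname{vol}(\mathbb B\times W(S)^+)$:
   - Let $(\xi_j,u_j,\tau_j)$ be the centroid of $V$.
   - Add the vertex returned by $\mathrm{Round}(c+u_j)$ to $S$.
   - If $(u_j,\tau_j)$ still lies in $W(S)^+$, record the cut
$$\ell_j(\xi,u,\tau):=\langle\nabla g(\xi_j)-u_j,\xi-\xi_j\rangle+\langle u-u_j,\xi_j\rangle+\tau-\tau_j\le0.$$
2. Find $x'\in\operatorname{co}S$ with $f(x')\le\min_{\operatorname{co}S}f+\mu r^2/(4\Gamma^2)$.
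3. Return $(S,x',r/\Gamma)$.

Write $\Phi_{\rm in}$ and $\Phi_{\rm out}$ for the potential of a procedure's input and output.

**Lemma 3.3.** *$\mathrm{Refine}$ returns a state after at most $10(\Phi_{\rm in}-\Phi_{\rm out})+O(n\log\Gamma)$ calls to each oracle.*

Repeating $\mathrm{Refine}$ would incur the overhead at every scale. We now show how to skip all but $O(n)$ scales.

### 3.3 Skipping Scales along a Face

Write $\tilde y=(y,1)$ for $y\in\mathbb R^n$. For a state $(S,x,r)$ with $r\le1$, let
$$
z=(\nabla f(x),-\langle\nabla f(x),x\rangle),\qquad z^*=(c^*,-\langle c^*,x^*\rangle),
$$
$$
\Lambda=\operatorname{span}\{\tilde a:\ a\in\{0,\dots,B\}^n,\ |\langle z,\tilde a\rangle|\le12\beta^2r\},\qquad G=\{y:\tilde y\in\Lambda\}.
$$
The state *passes the face test* if $\|z_\Lambda\|\le3\beta r$. All radii used by the algorithm lie in the grid $\mathcal R=\{\beta\sqrt\kappa\,\Gamma^j:j\in\mathbb Z\}$.

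**Lemma 3.4.** *The test can fail for at most $3(n+1)$ radii $r\in\mathcal R$ with $r\le 1$. Whenever it passes:*

1. *$\Lambda$ is one of at most $n+1$ subspaces that depend only on $z^*$, and $\|z^*_\Lambda\|\le5\beta r$;*
2. *$x^*\in G$, and $\langle c^*,v-x^*\rangle>10\beta^2r$ for every vertex $v\notin G$;*
3. *$\mathcal X\cap G$ is a face of $\mathcal X$, and one LO call for $\mathcal X$ simulates an LO call for this face.*

After a successful test, let $p$ be the minimizer of $f$ over $G$. The next procedure approximates $p$ and collects vertices whose convex hull approaches it. It stops once it can certify that the face is not much closer to $p$ than this hull is. Let $\gamma=1/(100n)$ and
$$U(T,y)=\{u\in\mathbb B:\langle u,t-y\rangle\ge0\ \ \forall t\in T\}.$$

**Procedure** $\mathrm{Track}(S,x,r)$

The procedure maintains $q\in G$ and $\delta\ge\|q-p\|$. Throughout, $T=S\cap G$, $\bar q$ is the point of $\operatorname{co}T$ nearest to $q$, and $d=\|q-\bar q\|$. The instruction *locate* means: while $d<\Gamma\delta$, report $\bar q$, then improve $q$ by (F3) and replace $\delta$ by $\delta/\Gamma$.

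1. Let $q$ be the projection of $x$ onto $G$, and let $\delta=6\beta\kappa r$. Locate.
2. Repeat:
   - Let $(\hat u,v)$ be the result of $\mathrm{Round}$, for the face $\mathcal X\cap G$, at the centroid of $U(T,q)^+$.
   - Add $v$ to $S$ and locate.
   - Leave the loop if $\langle\hat u,v-q\rangle\ge\gamma d/2$.
3. Let $r'$ be the least element of $\mathcal R$ with $r'\ge2\sqrt\kappa\,d$. Return $(S,\bar q,r')$ if $r'<r$, and $(S,x,r)$ otherwise.

If $p\in\operatorname{co}T$, then $p=x^*$ and *locate* runs forever without LO calls. This is the final accelerated phase, and we then set $\Phi_{\rm out}=0$.

**Lemma 3.5.** *$\mathrm{Track}$ makes at most $10(\Phi_{\rm in}-\Phi_{\rm out})+O(n\log\Gamma)$ LO calls. The point reported before its $k$-th use of (F3) has optimality gap at most $(r\Gamma^{3-k})^2$. If it returns after $k$ uses of (F3), its output is a state whose radius is at most $\min\{r,\ r\Gamma^{5-k},\ \Gamma^2\|z^*_\Lambda\|\}$.*

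**Algorithm 1**

1. Let $x$ be the LO answer for the cost $\nabla f(0)$. Set $S=\{x\}$ and $r=\beta\sqrt\kappa$.
2. Repeat:
   - $(S,x,r)\leftarrow\mathrm{Refine}(S,x,r)$.
   - If the face test passes, $(S,x,r)\leftarrow\mathrm{Track}(S,x,r)$.

**Theorem 3.6 (Main theorem).** *Let $\mathcal X$ have vertices in $\{0,\dots,B\}^n$, and let $f$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$. Algorithm 1 makes $O(n^2\log(nB\kappa))$ LO calls in its entire run, and the convex hull of their answers contains $x^*$. For every $\epsilon\in(0,L/2]$, it reports a point $y\in\mathcal X$ with $f(y)-f^*\le\epsilon$ within*
$$
O\Big(n^2\log(nB\kappa)+\min\{\sqrt\kappa,n\}\log\frac L\epsilon\Big)
$$
*FO calls.*

*Proof.* The initial triple is a state, because
$$f(x)\le f(0)+\langle\nabla f(0),x^*\rangle+\|x\|^2/2\le f^*+\beta^2/2.$$

*Iterations.* The radius falls by a factor of at least $\Gamma$ in each iteration. By Lemma 3.4, at most $3(n+1)$ tests fail.

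Suppose $\mathrm{Track}$ runs with a subspace $\Lambda$ and returns the radius $r_{\rm out}\le\Gamma^2\|z^*_\Lambda\|$. A later test can pass with the same $\Lambda$ only at a radius $r\ge\|z^*_\Lambda\|/(5\beta)>r_{\rm out}/\Gamma^3$. Each of the at most $n+1$ subspaces is therefore used at most three times.

So there are at most $6(n+1)$ iterations. The last one contains a call to $\mathrm{Track}$ that never returns. This call makes finitely many LO calls, so it locates forever. Then $p\in\operatorname{co}T\subseteq\mathcal X$, and $f(p)\le f^*$ gives $p=x^*$.

*LO calls.* The bounds of Lemmas 3.3 and 3.5 telescope to $10\max\Phi+O(n)\cdot O(n\log\Gamma)=O(n^2\log\Gamma)$. The same bound covers all FO calls outside (F3).

*FO calls.* There are at most $3(n+1)$ calls to $\mathrm{Track}$. By Lemma 3.5, the point reported before the $J$-th use of (F3) overall has gap at most $(\beta\sqrt\kappa\,\Gamma^{15(n+1)-J})^2$. Thus $J=O(n+\log(1/\epsilon)/\log\Gamma)$ uses suffice. Each costs $O(\min\{\sqrt\kappa,n\}\log\Gamma)$ calls. Undoing the scaling $L=1$ gives the claim. ∎

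**Remark 3.7 (Exact projection).** For $f=\frac12\|\cdot-y\|^2$, the point $p$ can be computed exactly, and we can stop as soon as $p\in\operatorname{co}T$. Hence $O(n^2\log(nB))$ LO calls give the exact projection of any $y\in\mathbb R^n$, together with a convex decomposition into vertices.

## 4 Lower Bounds

In this section and in Appendix B, $n$ is sufficiently large and the notation of Section 3 is no longer in force. The oracle returns the lexicographically smallest optimal vertex. An algorithm may choose arbitrary cost vectors, and must output a feasible point.

We first embed planar configurations in the grid. By rounding down, assume that $B$ is a power of two. Let $m$ be the largest power of two with $m\le n/2$, and put
$$\ell=\lfloor n/16\rfloor,\qquad b=(\ell-1)\log_2(2B).$$
A *labeled point* is a triple $(i,x,y)$ with $i\in\{1,\dots,m\}$ and $x,y\in[-1,1]\cap2^{-b}\mathbb Z$.

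**Lemma 4.1 (Encoding).** *There are vectors $a_x,a_y,p\in\mathbb R^n$, a nonempty set $\mathcal G\subseteq\{0,\dots,B\}^n$, and a lift in $\{0,\dots,B\}^n$ of each labeled point, with the following properties.*

1. *The entries of $a_x$ and $a_y$ lie in $[-1,1]$, and $2\le\|a_y\|\le3$.*
2. *The map $z\mapsto((z_1,\dots,z_m),\langle a_x,z\rangle,\langle a_y,z\rangle)$, whose three parts use disjoint coordinates, sends $\mathcal G$ to $0$, the lift of $(i,x,y)$ to $(e_i,x,y)$, and $p$ to $(\frac1{nm}\mathbf 1,0,0)$.*
3. *Let $(i,x_i,y_i)$, $i\le m$, be labeled points with $\sum_ix_i=0$ and $\frac1m\sum_iy_i=\bar y$. Then the convex hull of $\mathcal G$ and their lifts contains $p+\frac{\bar y}{n}\,a_y/\|a_y\|^2$.*

Both lower bounds use the objective $f(z)=\frac12\|z-p\|^2$, which is known to the algorithm.

**Theorem 4.2.** *Let $\epsilon\le n^{-4}$. A deterministic algorithm that minimizes $f$ to accuracy $\epsilon$ over every polytope with vertices in $\{0,\dots,B\}^n$ needs*
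$$\Omega\big(n\min\{n\log2B,\ \log(1/\epsilon)\}\big)$$
*LO calls in the worst case. Deciding deterministically whether $p\in\mathcal X$ needs $\Omega(n^2\log2B)$ calls.*

**Theorem 4.3.** *Consider a randomized algorithm that, on every 0/1 polytope, minimizes $f$ to accuracy $2^{-n}$ with probability at least $1/2$. It needs $\Omega(n^2/\log n)$ LO calls in the worst case. If it makes at most $n^{O(1)}$ parallel calls per round, it needs $\Omega(n/\log n)$ rounds.*

*Proof sketch.* Each label $i$ carries points near a parabola. An optimal combination takes one point per label, all at a common slope. The next digit of that slope is unknown until $\Omega(m)$ labels have been sampled at the current scale. Once the digit is known, most of the sampled points are useless. Full proofs are in Appendix B. ∎

**Remark 4.4 (Burn-in).** Suppose a deterministic method makes at most $K+C\log(1/\epsilon)$ LO calls on all these instances and for all $\epsilon$, where $C=o(n)$. Taking $\epsilon=(2B)^{-n}$ gives $K=\Omega(n^2\log2B)$. For randomized methods on 0/1 polytopes, $C=o(n/\log n)$ forces $K=\Omega(n^2/\log n)$.

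## 5 Discussion

On lattice polytopes, the oracle cost of local acceleration does not have to depend on the pyramidal width, the critical radius or complementarity. It is quadratic in the dimension, up to logarithmic factors.

We have not shown that this count can be attained in polynomial time, or with feasible FO queries only. We also do not know whether the factor $\log\kappa$ can be removed, or whether nearly quadratically many LO calls suffice for every convex objective.

## A Omitted Proofs from Section 3

### A.1 Proofs for Rounding the Oracle

*Proof of Lemma 3.1.* Choose a basis of $\operatorname{span}A$ greedily. Starting from $\Lambda_0=\{0\}$, let $a_i$ minimize $|\langle a,z\rangle|$ over $A\setminus\Lambda_{i-1}$, and let $\Lambda_i=\Lambda_{i-1}+\mathbb Ra_i$. Put
$$\delta_i=|\langle a_i,z\rangle|,\qquad \zeta_i=\|z_{\Lambda_i}\|,\qquad h_i=\operatorname{dist}(a_i,\Lambda_{i-1}).$$
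The sequences $\delta_i$ and $\zeta_i$ are nondecreasing, and $h_i\le\beta$. Moreover $\prod_ih_i\ge1$, since the square of this product is a positive integer Gram determinant.

The component of $a_i$ orthogonal to $\Lambda_{i-1}$ has inner product with $z$ at most $\delta_i+\beta\zeta_{i-1}$ in absolute value. With $M_i=\max\{\delta_i,\zeta_{i-1}\}$, this gives
$$
\zeta_i\le\zeta_{i-1}+\frac{\delta_i+\beta\zeta_{i-1}}{h_i}\le\frac{3\beta}{h_i}M_i .
$$

Suppose $\|z_{\Lambda(\eta)}\|>\eta/R$. Then $\Lambda(\eta)=\Lambda_k$ for some $k\ge1$ with $\delta_k\le\eta<R\zeta_k$. Let $i\le k$ be the least index with $\eta<R\zeta_i$. Then $\eta\in[M_i,R\zeta_i)$.

This interval contains at most $2+\log_R(3\beta/h_i)\le3-\log_Rh_i$ of the numbers $\eta_0R^j$. Summing over $i$ gives at most $3d$. ∎

*Proof of Lemma 3.2.* Apply Lemma 3.1 to $z=c$, with $A=\{-B,\dots,B\}^n$ and $R=\Gamma^5$. There is $\eta\in\{1,R^{-1},\dots,R^{-3n}\}$ such that $\Lambda=\Lambda(\eta)$ satisfies $\|c_\Lambda\|\le\eta/R$. Note that $w\le\eta/R\le\alpha$. Put $\hat c=c-c_\Lambda$, and let $v$ be the LO answer for $\hat c$.

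We claim that every $t\in S$ satisfies
$$
\langle\hat c,t-v\rangle\le(1+\alpha)\Big(\langle c',t\rangle-\min_{s\in S}\langle c',s\rangle\Big).
$$
If $a=t-v$ lies in $\Lambda$, the left side is zero and the claim holds.

Otherwise $|\langle c,a\rangle|>\eta$, and both $\langle\hat c,a\rangle$ and $\langle c',a\rangle$ are within $\beta\eta/R$ of $\langle c,a\rangle$. As $\langle\hat c,a\rangle\ge0$, all three numbers are positive, and
$$\langle\hat c,a\rangle\le\frac{1+\beta/R}{1-\beta/R}\langle c',a\rangle\le(1+\alpha)\langle c',a\rangle.$$
The claim follows because $v\in S$. Averaging it over a convex decomposition of $y$ proves the lemma. ∎

### A.2 Proof of Lemma 3.3

The function $g$ is convex and $1$-smooth, with $g(0)=0$ and $\nabla g(0)=0$. Put $F=g+\langle c,\cdot\rangle$ and $\xi^*=(x^*-x)/r\in\mathbb B$.

*Number of steps.* We first show that, for every $S$ occurring in the procedure,
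$$
\Phi(S,r)\le E(W(S))\le\Phi(S,r)+O(n\log\Gamma). \tag{A.1}
$$
Let $u$ and $u'$ be related by $c^*/r+u=c+u'$. By (2.2), $\|u-u'\|\le1$.

If $u\in U^*(S,r)$, then (2.2) gives $\langle c+u',x-v\rangle/r\le\frac12+1+1$ for all $v\in S$. Hence $(u',3)\in W(S)$, which proves the left inequality.

If $(u',\tau)\in W(S)$, then $\|u\|\le4$ and $\langle c^*/r+u,v-x^*\rangle\ge-3r-4r$ on $S$. So $u\in7U^*(S,r)$ by (2.3). The coordinate $\tau\in[0,3]$ adds only $O(n+\log(1/w))=O(n\log\Gamma)$ to $E$. This proves the right inequality.

In each step, the centroid either leaves $V$ or lies on the new cut. By (F1), the volume of $V$ is multiplied by at most $1-1/e$. Let there be $N$ steps, and let $S_0$ and $S_1$ be the initial and final vertex sets. The loop condition before the last step gives
$$
(1-1/e)^{N-1}\operatorname{vol}W(S_0)^+\ge\alpha^{2n+1}\operatorname{vol}W(S_1)^+ .
$$
By (2.1) and (A.1), $N\le10(\Phi(S_0,r)-\Phi(S_1,r))+O(n\log\Gamma)$. By (2.4), we may replace $\Phi(S_1,r)$ by $\Phi_{\rm out}$. Each step makes one LO call and at most one FO call.

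*Accuracy.* Suppose a cut is recorded at step $j$, and let $(\hat c,v)$ be the output of $\mathrm{Round}$ in that step. Then $(u_j,\tau_j)$ is within $w$ of some $(u',\tau')\in W(S)$, where $S\ni v$. Lemma 3.2 with $y=x$ gives
$$\langle\hat c,\xi^*\rangle\ge\langle\hat c,v-x\rangle/r\ge-(1+\alpha)\tau'.$$
Hence $\langle c+u_j,\xi^*\rangle\ge-\tau_j-5\alpha$, that is,
$$
g(\xi^*)-\langle u_j,\xi^*\rangle-\tau_j\le F(\xi^*)+5\alpha. \tag{A.2}
$$

Let $x+r\xi_S$ minimize $f$ over $\operatorname{co}S_1$. Put $u_S=\nabla g(\xi_S)$ and $\tau_S=-\langle c+u_S,\xi_S\rangle$. Strong convexity gives $\|\xi_S\|\le1$, so $\|u_S\|\le1$. Convexity gives $\tau_S\le F(0)-F(\xi_S)\le\frac12$. By the optimality condition over $\operatorname{co}S_1$, we have $(u_S,\tau_S)\in W(S_1)$. Convexity of $g$ also yields
$$
g(\xi_j)-\langle u_S,\xi_j\rangle-\tau_S\ge F(\xi_S). \tag{A.3}
$$

Combining (A.2), (A.3) and $\langle\nabla g(\xi_j),\xi^*-\xi_j\rangle\le g(\xi^*)-g(\xi_j)$, we obtain
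$$
\ell_j(\xi^*,u_S,\tau_S)\le F(\xi^*)-F(\xi_S)+5\alpha .
$$
Also $\ell_j\le10+8+5=23$ on $\mathbb B\times W(S_1)^+$.

If $F(\xi_S)-F(\xi^*)\ge30\alpha$, the set $(1-\alpha)(\xi^*,u_S,\tau_S)+\alpha(\mathbb B\times W(S_1)^+)$ would satisfy all cuts and lie in the final $V$. This contradicts the termination of the loop. Therefore
$$\min_{\operatorname{co}S_1}f-f^*<30\alpha r^2\le\frac{\mu r^2}{4\Gamma^2},$$
and the output is a state.

For Step 2, apply (F2) to $F$ on $\{\xi\in\mathbb B:x+r\xi\in\operatorname{co}S_1,\ \langle c,\xi\rangle\le0\}$. This set contains $\xi_S$, and $|F|\le\frac12$ on it. So $O(n\log\Gamma)$ FO calls suffice. ∎

### A.3 Proof of Lemma 3.4

By (2.2) and $r\le1$, we have $\|z-z^*\|\le r+\beta r+r^2/2\le2\beta r$. Thus $|\langle z-z^*,\tilde a\rangle|\le2\beta^2r$ for all $a\in\{0,\dots,B\}^n$. Let $\Lambda^*(\eta)$ denote the subspaces of Lemma 3.1 for $z^*$ and the vectors $\tilde a$.

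We have $\Lambda\subseteq\Lambda^*(14\beta^2r)$. By Lemma 3.1 with $R=\Gamma$, for all but $3(n+1)$ radii in $\mathcal R$ this implies $\|z^*_\Lambda\|\le14\beta^2r/\Gamma\le\beta r$. For those radii the test passes.

Now suppose the test passes. Then $\|z^*_\Lambda\|\le5\beta r$. Consequently $|\langle z^*,\tilde a\rangle|$ is at most $5\beta^2r$ if $\tilde a\in\Lambda$, and it exceeds $10\beta^2r$ otherwise. Hence $\Lambda=\Lambda^*(10\beta^2r)$.

Every vertex satisfies $\langle z^*,\tilde v\rangle\ge0$, and $x^*$ is a convex combination of vertices for which equality holds. This proves part 2. It also shows that $\Lambda\neq\{0\}$. The nonzero subspaces $\Lambda^*(\eta)$ form a chain in $\mathbb R^{n+1}$, which proves part 1.

For part 3, let $z^\circ=z-z_\Lambda$, and let $c^\circ$ consist of its first $n$ coordinates. Then $\langle z^\circ,\tilde v\rangle=0$ for $v\in G$. For a vertex $v\notin G$ we have $\langle z,\tilde v\rangle>12\beta^2r$, and so $\langle z^\circ,\tilde v\rangle>9\beta^2r$. Thus $c^\circ$ exposes $\mathcal X\cap G$.

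For $\|u\|\le1$, the term $ru$ changes cost differences between vertices by at most $\beta r$. The LO answer for $c^\circ+ru$ therefore minimizes $\langle u,\cdot\rangle$ over this face. Other costs can be rescaled. ∎

### A.4 Proof of Lemma 3.5

Let $c^*_G$ be the projection of $c^*$ onto the direction space of $G$, and write $\rho(T)=\operatorname{dist}(p,\operatorname{co}T)$. Since $p$ minimizes $f$ over $G\ni x^*$,
$$
\mu\|x^*-p\|\le\|c^*_G\|\le\min\{\|x^*-p\|,\ \|z^*_\Lambda\|\}, \tag{A.4}
$$
$$
\tfrac\mu2\|x^*-p\|^2+f(y)-f^*\le f(y)-f(p)\le\tfrac12\|y-p\|^2\qquad(y\in G). \tag{A.5}
$$
In particular $\|x^*-p\|\le5\beta\kappa r$, so the initial value of $\delta$ is valid.

By (2.2) and Lemma 3.4, the vertices outside $G$ have total weight at most $r/(20\beta^2)$ in a convex decomposition of $x$. So the initial set $T_0$ is nonempty, $\operatorname{dist}(x,\operatorname{co}T_0)\le r$, and $\rho(T_0)\le6\beta\kappa r$.

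**Step 1: every LO call but the last removes volume.** Consider a call that changes $T$ to $T'$, and let $q$ be the estimate before the call. Put
$$C=U(T,p)^+,\qquad C'=U(T',p)^+,\qquad C_q=U(T,q)^+.$$
We show that the call is the last one if $\operatorname{vol}C'\ge0.9\operatorname{vol}C$. This is clear if $\rho':=\rho(T')$ is zero, so assume $\rho'>0$.

Before the call, $d\ge\Gamma\|q-p\|$. The unit vector $e=(\bar q-q)/d$ satisfies $\langle e,t-q\rangle\ge d$ on $T$, and it lies in both $U(T,p)$ and $U(T,q)$. Since $\gamma d\ge\|q-p\|$, the map $u\mapsto(1-\gamma)u+\gamma e$ sends each of these two sets into their intersection. It therefore sends each of $C$ and $C_q$ into $C\cap C_q$. As $(1-\gamma)^n\ge0.99$,
$$\operatorname{vol}(C\cap C_q)\ge0.99\max\{\operatorname{vol}C,\operatorname{vol}C_q\}.$$

Let $y$ be the point of $\operatorname{co}T'$ nearest to $p$, and let $e'=(y-p)/\rho'$. Then $\langle e',t-p\rangle\ge\rho'$ on $T'$. The set $C''=(1-\gamma)C'+\gamma e'$ lies in $C$ and has volume at least $0.89\operatorname{vol}C$. Hence $\operatorname{vol}(C''\cap C_q)\ge0.87\operatorname{vol}C_q$. By (F1), the centroid of $C_q$ lies in $C''$.

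The centroid is thus within $w$ of a vector $u'\in\mathbb B$ with $\langle u',t-p\rangle\ge\gamma\rho'$ on $T'$. Lemma 3.2 gives
$$
\langle\hat u,y-v\rangle\le(1+\alpha)\big(\langle u',y-p\rangle-\gamma\rho'\big)\le\langle u',y-p\rangle-(\gamma-\alpha)\rho' .
$$
Since $\|\hat u-u'\|\le2\alpha$, it follows that $\langle\hat u,v-p\rangle\ge(\gamma-3\alpha)\rho'$.

The next *locate* terminates because $\rho'>0$. Afterwards $\|q-p\|\le d/\Gamma$ and $\rho'\ge(1-1/\Gamma)d$. Using $\|\hat u\|\le2$ and $2/\Gamma\le\gamma/10$,
$$
\langle\hat u,v-q\rangle\ge(\gamma-3\alpha)(1-1/\Gamma)d-2d/\Gamma\ge\gamma d/2 .
$$
So the loop ends, as claimed.

Every set $U(T,p)^+$ contains $w\mathbb B$, so the number of LO calls is finite. Let $T_1$ be the final set. By (2.1), the number of calls is at most
$$
10\big(E(U(T_0,p))-E(U(T_1,p))\big)+O(n). \tag{A.6}
$$

**Step 2: comparison with the input potential.** For $u\in U(T_0,p)$, let $u_0=u-c^*_G/r$. Then $\|u_0\|\le5\beta+1$. For $t\in T_0$,
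$$\langle c^*/r+u_0,t-x^*\rangle=\langle u,t-x^*\rangle\ge-\|x^*-p\|\ge-5\beta\kappa r.$$
For a vertex outside $G$, the left side is at least $10\beta^2-(5\beta+1)\beta\ge0$. By (2.3), $u_0\in6\beta\kappa\,U^*(S,r)$ for the input set $S$. Therefore
$$E(U(T_0,p))\le\Phi_{\rm in}+O(n\log\Gamma).$$
With (A.6), this proves the LO bound if the procedure never returns.

**Step 3: the output.** Suppose the procedure returns, with vertex set $S_1$, and let $\rho=\rho(T_1)$. Then $d/2\le\rho\le\|\bar q-p\|\le2d$. By (A.5), $(S_1,\bar q,r')$ is a state, and
$$
\|x^*-p\|\le\sqrt\kappa\,\rho\le r'\le4\sqrt\kappa\,\Gamma\rho\le\Gamma^2r. \tag{A.7}
$$

For $u\in U^*(S_1,r')$, let $u_1=u+c^*_G/r'$. By (A.4) and (A.7), $\|u_1\|\le2$ and $\langle u_1,t-p\rangle\ge-3r'$ on $T_1$. Take a unit vector $e'$ with $\langle e',t-p\rangle\ge\rho$ on $T_1$. Then $u_1+(3r'/\rho)e'\in\Gamma^2U(T_1,p)$. Hence
$$\Phi(S_1,r')\le E(U(T_1,p))+O(n\log\Gamma).$$
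By (2.4) and $r'\le\Gamma^2r$, the same bound holds for $\Phi_{\rm out}$. With (A.6) and Step 2, this proves the LO bound.

The stopping rule and $x^*\in\mathcal X\cap G$ give
$$2\|x^*-p\|\ge\langle\hat u,x^*-p\rangle\ge\langle\hat u,v-p\rangle\ge\gamma d/4.$$
By (A.4), $d\le800n\kappa\|z^*_\Lambda\|$. So $r'\le2\sqrt\kappa\,\Gamma d\le\Gamma^2\|z^*_\Lambda\|$.

**Step 4: reported points.** Before the $k$-th use of (F3), we have $\delta=6\beta\kappa r\Gamma^{1-k}$ and $d<\Gamma\delta$. Hence $\|\bar q-p\|\le2\Gamma\delta\le r\Gamma^{3-k}$, and (A.5) bounds the optimality gap of $\bar q$.

The distance $\rho(T)$ never increases. If the procedure returns after $k\ge1$ uses, (A.7) therefore gives $r'\le\Gamma^2\rho\le r\Gamma^{5-k}$. For $k=0$ the claimed bound is trivial. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

Let $q=2B$. A *block* has $4\ell$ coordinates $(s_j,s_j',t_j,t_j')$, $0\le j<\ell$. Its digits are $d_j=s_j+s_j'-t_j-t_j'$, and its value is $\sum_jq^{-j}d_j$. Every number in $[-1,1]\cap2^{-b}\mathbb Z$ is the value of a block with entries in $\{0,\dots,B\}$.

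Split $\mathbb R^n$ into $m$ label coordinates, two blocks, and unused coordinates that are set to zero. Make the following choices.

- The vectors $a_x$ and $a_y$ represent the values of the two blocks.
- The lift of $(i,x,y)$ has label part $e_i$ and fixed blocks of values $x$ and $y$.
- The set $\mathcal G$ consists of the grid points with label part $0$ and both values $0$.
- The point $p$ has label part $\frac1{nm}\mathbf1$, and both of its blocks equal $o=\frac B2\mathbf 1$.

Parts 1 and 2 are immediate.

For part 3, let $Q$ be the convex hull of the grid blocks of value zero. It is symmetric about $o$. We claim that every real block $z$ of value zero with $\|z\|_\infty\le B$ lies in $10\ell(Q-o)$.

For $j\le\ell-2$, let $g_j$ have $s_j=1$, $t_{j+1}=t'_{j+1}=B$, and zeros elsewhere. Both $g_j$ and $B\mathbf1$ lie in $Q$, so $\pm g_j/2\in Q-o$.

The blocks in $[0,B]^{4\ell}$ with all digits zero form an integral polytope, since each group of four coordinates obeys a single equation with coefficients $\pm1$. So $Q-o$ contains every block with zero digits and sup norm at most $B/2$.

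The digits of $z$ satisfy $|d_j|\le2q$. The carries
$$\gamma_j=\sum_{i\le j}q^{j-i}d_i=-\sum_{i>j}q^{j-i}d_i$$
therefore satisfy $|\gamma_j|\le4$ and $\gamma_{\ell-1}=0$. The block $z-\sum_j\gamma_jg_j$ has zero digits and sup norm at most $5B$. Thus $z\in(8(\ell-1)+10)(Q-o)$, which proves the claim.

Let $\bar z$ be the average of the $m$ lifts. Let $z$ be the vector obtained from $\bar z-p-\bar y\,a_y/\|a_y\|^2$ by setting its label part to zero. Both blocks of $z$ have value zero and sup norm at most $B$. Since $n-1\ge10\ell$, the point $g=(0,o,o,0)-z/(n-1)$ lies in $\operatorname{co}\mathcal G$. Finally,
$$\tfrac1n\bar z+\big(1-\tfrac1n\big)g=p+\tfrac{\bar y}n\,a_y/\|a_y\|^2 .\qquad∎$$

### B.2 Proof of Theorem 4.2

*Frames.* The adversary maintains a scale $\rho$, a slope $t$, and centers $(x_i,y_i)$, $i\le m$, that sum to zero. Initially $\rho=1$, and the slope and centers are zero. The local coordinates of $(i,x,y)$ are
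$$
\xi=\frac{x-x_i}\rho,\qquad\eta=\frac{y-y_i-t(x-x_i)}{\rho^2}.
$$
A point is *eligible* if $|\xi|\le1$ and $\xi^2-1\le\eta\le1$. It is *dead* if $\eta\ge2|\xi|+2$.

A *zoom* is specified by a sign $\sigma$ and a set $I$ of $m/2$ labels. Let $\lambda=1/8$. The new center has old local coordinates
$$(\xi_c,\eta_c)=\pm\big(\sigma/2,\ -3/4+\lambda^2\big),$$
with the plus sign for $i\in I$ and the minus sign otherwise. The new scale is $\lambda\rho$, and the new slope is $t+\sigma\rho$. The centers still sum to zero. The new local coordinates $(\xi',\eta')$ satisfy
$$
\xi=\xi_c+\lambda\xi',\qquad\eta=\eta_c+\sigma\lambda\xi'+\lambda^2\eta'.
$$

Zooms have three properties.

1. For $i\in I$, substitution gives $\eta-\xi^2+1=\lambda^2(\eta'-\xi'^2+1)$.
2. A point that is eligible after the zoom was eligible before. Indeed $|\xi|\le5/8$ and $\eta\le1$. The lower bound on $\eta$ follows from property 1 if $i\in I$, and from $\eta\ge0$ otherwise.
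3. Dead points stay dead, because
$$\lambda^2(\eta'-2|\xi'|-2)\ge2|\xi|+2-\tfrac34-\tfrac54\big(|\xi|+\tfrac12\big)-\tfrac1{32}>0.$$

*The adversary.* The *candidates* are the points of $\mathcal G$, the earlier answers, and the lifts of eligible labeled points. Each query is answered by the lexicographically smallest optimal candidate. By property 2, the set of candidates never grows.

Call a labeled point *live* if its lift has been returned and it is not dead. When the number of live points reaches $m/2$, the adversary zooms, with $I$ containing all their labels.

By properties 1 and 3, every live point satisfies $\eta\ge\xi^2-1$. A point that remains live after a zoom thus has $|\xi'|<3$, which implies $\sigma\xi>0$. So the adversary can choose $\sigma$ such that at most $m/4$ points remain live. After $N$ queries, it has made $k\le4N/m$ zooms.

*Two consistent polytopes.* Assume $6k\le b$. The final centers lie in $[-1,1]^2$ and have coordinates in $64^{-k}\mathbb Z$, so they are labeled points. Let $\mathcal X_1$ be the convex hull of $\mathcal G$ and all answers. Let $\mathcal X_2$ be obtained by also adding the lifts of the final centers.

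All these generators were candidates at all times. Both polytopes are therefore consistent with every answer. By Lemma 4.1, $p\in\mathcal X_2$.

Let $\omega_i=-1$ on a set of $m/2$ labels that includes those of all live points, and let $\omega_i=2$ on the others. Consider
$$
H(z)=\langle a_y-ta_x,z\rangle-\sum_{i\le m}z_i\,(y_i-tx_i+\rho^2\omega_i).
$$
This functional vanishes on $\mathcal G$. On each returned lift it equals $\rho^2(\eta-\omega_i)\ge0$. On the other hand, $H(p)=-\rho^2/(2n)$.

Since $|t|\le8/7$, the coefficients of $H$ are at most $5$ in absolute value. Hence
$$\operatorname{dist}(p,\mathcal X_1)\ge\frac{64^{-k}}{10n^{3/2}}.$$

The algorithm behaves identically on $\mathcal X_1$ and $\mathcal X_2$. It cannot decide membership if $N\le mb/24$, which proves the second claim.

For the first claim, the output must lie in $\mathcal X_1$ and be $\epsilon$-optimal for $\mathcal X_2$. This forces $4096^{-k}\le200n^3\epsilon$. For $\epsilon\le n^{-4}$ and large $n$, the right side is at most $\epsilon^{1/8}$. So either $6k>b$ or $k=\Omega(\log(1/\epsilon))$, and $N\ge mk/4$ gives the bound. ∎

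### B.3 Proof of Theorem 4.3

Here $B=1$. Let $P=n^{O(1)}$ be the number of calls per round, with $P=1$ in the sequential case. Let $W$ be the least power of two with $W\ge(nP)^{12}$, and put $M=mW$ and $\lambda=1/(64M^2)$. Let $k$ be the largest integer with $\lambda^{4k+1}\ge2^{-b}$. Then $k=\Theta(n/\log n)$.

**The instance.** Each label $i$ has a complete $M$-ary tree of height $k$. Every internal node carries an independent uniform symbol from $\{1,\dots,W\}$.

For a leaf $c\in\{1,\dots,M\}^k$, let $s_{ij}(c)$ be the symbol of tree $i$ at the node $(c_1,\dots,c_{j-1})$. The *true leaf* $c^*$ is defined recursively by $c^*_j=\sum_is_{ij}(c^*)$.

For a label $i$ and a leaf $c$, put $d_j=c_j-m\,s_{ij}(c)$ and $t_j=\sum_{l\le j}\lambda^lc_l$, and define
$$
x_i(c)=\sum_{j=1}^k\lambda^jd_j,\qquad y_i(c)=\sum_{j=1}^k\big(\lambda^{2j}c_j^2+2t_{j-1}\lambda^jd_j\big).
$$
Both numbers lie in $[-1,1]$. With $h=\lambda^{2k+1}$, the triples $(i,x_i(c),h(y_i(c)+2))$ are labeled points. Let $\mathcal X$ be the convex hull of $\mathcal G$ and their lifts.

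**Step 1: an accurate solution reveals $c^*$.** At the true leaf,
$$\sum_ix_i(c^*)=0,\qquad\frac1m\sum_iy_i(c^*)=y^*:=\sum_j\lambda^{2j}(c_j^*)^2.$$
Distinct leaves give values of $y^*$ that differ by at least $\lambda^{2k}$.

Let $t=\sum_j\lambda^jc_j^*\le\frac12$. We claim that, for every $i$, the leaf $c^*$ minimizes
$$y_i(c)-2tx_i(c)=\sum_j\big(\lambda^{2j}c_j^2-2(t-t_{j-1})\lambda^jd_j\big).$$
Suppose $c$ first differs from $c^*$ at position $j$, by $\Delta=c_j-c_j^*$. The earlier terms agree. The $j$-th term for $c$ exceeds that for $c^*$ by at least
$$\lambda^{2j}(\Delta^2-4\lambda M|\Delta|)\ge\lambda^{2j}(1-4\lambda M^2).$$
For either leaf, the term with index $l>j$ is at most $5M^2\lambda^{j+l}$ in absolute value. The total difference is thus at least $\lambda^{2j}(1-24\lambda M^2)>0$.

Put $\omega_i=y_i(c^*)+2-2tx_i(c^*)$ and
$$H(z)=2th\langle a_x,z\rangle+h\sum_{i\le m}\omega_iz_i.$$
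By the claim, $\langle a_y,z\rangle\ge H(z)$ on $\mathcal X$. The functional $H$ has norm at most $4h\sqrt n$, and $H(p)=\nu:=h(y^*+2)/n$. By Lemma 4.1, $\operatorname{dist}(p,\mathcal X)\le\nu/\|a_y\|$.

Let $z\in\mathcal X$ be $2^{-n}$-optimal. Since $h^4\ge2^{-3b}$, we have $2^{1-n}\le h^4/n^2$. Therefore
$$\|z-p\|\le\nu/\|a_y\|+h^2/n\le2h/n.$$
It follows that
$$\nu-8h^2/\sqrt n\le H(z)\le\langle a_y,z\rangle\le\nu+3h^2/n.$$
So $z$ determines $y^*$ to within $8h\sqrt n<\lambda^{2k}/2$, and hence determines $c^*$.

**Step 2: a communication game.** Player $i$ holds tree $i$ and private random coins; call this data $Z_i$. The players communicate in *stages*.

- In the sequential game, a stage consists of $m-2$ calls. In each call, every player privately names a point of $\{0,1\}^n$. The first of these points, in an order determined by the history, is announced with the index of its owner, the *winner*. Ties go to the smallest index.
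- In the parallel game, a stage consists of all players simultaneously announcing $P$ points each.

These games simulate LO calls: each player names the best point among $\mathcal G$ and its own lifts.

Let $\pi_j$ be the best probability of guessing the true leaf from the announcements, for trees of height $j$ and $j-1$ stages. Public coins do not increase $\pi_j$, since they can be fixed. Clearly $\pi_1\le1/W$. We prove that
$$\pi_j\le\pi_{j-1}+2/n^2. \tag{B.1}$$
Then $\pi_k<1/2$, so $k-1$ stages do not suffice. By Step 1, this gives both bounds of the theorem.

**Step 3: eliminating a stage.** Let $\tau$ be the transcript of the first stage, and let $s=(s_i)$ be the root symbols. The set of inputs that produce $\tau$ is a product $\prod_iR_i(\tau)$. The players therefore remain independent given $\tau$, and also given $(\tau,s)$.

Consider the $a$-th subtree of the root of tree $i$. Let $D_i(a)$ be the Kullback–Leibler divergence of its law given $(\tau,s_i)$ from its prior law. The subtrees are independent under the prior, so
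$$\sum_aD_i(a)\le-\log\Pr[Z_i\in R_i(\tau),\ \text{root symbol}=s_i].$$
Summed over $i$, the right side has expectation equal to the entropy of $(\tau,s)$. Thus
$$
\mathbb E\sum_i\sum_aD_i(a)\le2n^2P. \tag{B.2}
$$

In the sequential game, call $\tau$ *good* if at least two players $l$ have $\Pr[Z_l\in R_l(\tau)]\ge W^{-1/2}$. If player $l$ never wins, then $\tau$ equals the transcript of the stage run without $l$, which does not depend on $Z_l$. Conditioning on the other players gives
$$\Pr\big[\,l\text{ never wins, and }R_l(\tau)\text{ has probability below }W^{-1/2}\,\big]\le W^{-1/2}.$$
At least two players never win. So $\tau$ is good with probability at least $1-mW^{-1/2}$.

For good $\tau$ and any $i$, there is a player $l\ne i$ whose symbol $s_l$ takes each value with conditional probability at most $W^{-1/2}$. Since $c_1^*=\sum_ls_l$, this gives $\Pr[c_1^*=a\mid\tau,s_i]\le W^{-1/2}$ for every $a$.

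In the parallel game, call every $\tau$ good. Here $D_i$ is a function of $Z_i$, and $\Pr[c_1^*=a\mid Z_i]\le1/W$.

In both games, (B.2) yields
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_iD_i(c_1^*)\Big]\le2n^2PW^{-1/2}.$$
Consider the joint law, given $(\tau,s)$, of the $m$ subtrees at $c_1^*$. By Pinsker's and Jensen's inequalities, its expected total variation distance from the prior is at most
$$mW^{-1/2}+\big(2n^2PW^{-1/2}\big)^{1/2}\le2/n^2.$$

Players who hold fresh trees of height $j-1$ can now proceed as follows.

1. They sample $(\tau,s)$ with public coins.
2. Each player treats its input as its subtree at $c_1^*$. It privately samples the rest of $Z_i$ from the conditional law given $\tau$, $s_i$ and this subtree, or arbitrarily if that condition has probability zero.
3. They run the remaining $j-2$ stages and drop the first coordinate of the guess.

The simulated law of $(\tau,Z_1,\dots,Z_m)$ is within $2/n^2$ of the true law in total variation. This proves (B.1), and with it the theorem. ∎
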